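# A short proof of convergence for parametric regression under shape constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider least squares regression under a positivity constraint on $[0,1]^V$. The model is a tensor product of extended complete Chebyshev systems, each beginning with the constant 1. Wahl and Espinasse replace the constraint by linear inequalities at the vertices of osculating simplexes. Their theorem states that, as the mesh tends to zero, the resulting solutions converge to the optimal one, assumed unique. We give a short self-contained proof. It rests on one known and elementary fact: the first function of such a system has positive coordinates in the Bernstein basis. Applied to the constant 1, this fact shows that the simplexes contain the curve. Applied locally to any positive function of the model, it shows that they shrink to the curve. No vertex has to be computed or estimated.

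**Keywords.** parametric regression, shape constraints, Chebyshev system, Bernstein basis, osculating simplex, subdivision

## 1 Introduction

Given observations $(X_i,Y_i)\in[0,1]^V\times\mathbb R$, $1\le i\le I$, we fit a function $F_\alpha(x)=\langle\alpha,\mathbf f(x)\rangle$, where $\mathbf f$ is a vector of known functions. The problem is

$$
\text{minimize }\ \mathrm{Cost}(\alpha)=\sum_{i=1}^I\big(Y_i-F_\alpha(X_i)\big)^2\quad\text{s.t. } F_\alpha\ge0\text{ on }[0,1]^V. \tag{1}
$$

To reduce it to quadratic programming, Wahl and Espinasse [11] divide the domain into boxes and attach finitely many points, the *vertices*, to each box. At step $K$ they solve

$$
\text{minimize }\ \mathrm{Cost}(\alpha)\quad\text{s.t. }\langle\alpha,T\rangle\ge0\text{ for every vertex }T\text{ of every box.} \tag{2}
$$

Their main result is that the solutions of (2) converge to the solution of (1). This is Theorem 4 of [11] for one variable and Theorem 7 for several. Our purpose is to prove it simply, together with the inclusion theorems on which it depends (Theorems 3 and 6 there). Numbering and comparisons refer to version 2 of [11].

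Earlier work and notations are presented in subsections 1.1 and 1.2. Section 2 treats one variable and section 3 several. Section 4 covers constraints on derivatives, and section 5 concludes. The proofs are gathered in the Appendix.

### 1.1 State of the art

Convergence comes from two geometric facts: an arc lies in its osculating simplex, and the simplex shrinks to a point with the arc. In [11], the vertices are computed by Cramer's rule and the determinants are expanded by Taylor's formula. A triangular matrix is then inverted asymptotically to obtain a local inclusion, which is made global by counting intersections. A density argument for the cones of feasible coefficients finishes the proof.

Both facts also belong to geometric design. For polynomials, Prautzsch and Kobbelt [10] give short proofs that subdivision converges. For Chebyshev systems, one can use the theory of blossoms, started by Pottmann [9] and developed by Mazure (see the summary in [2]). One can also use the construction by repeated integration of Bister and Prautzsch [3]. We need neither construction.

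Our Lemma 1 is known. For the constant function it is the normalization property of Carnicer, Mainar and Peña [4] and Mazure [6]. Aldaz, Kounchev and Render [1, Theorem 7] give an elementary proof for a general first function, and theirs is the work closest to ours. Mazure [7] also obtains a converse (see [2, Theorem 2.17]). We prove the lemma by the two-term identity of dimension elevation, which is also classical (see [8]).

The step we have not found elsewhere is the proof of Proposition 2. The Bernstein basis depends only on the space, while any function of the space that is positive at a point can locally be taken as the first function of the system. The lemma that gives inclusion therefore gives shrinking as well. The final passage to the minimizers is standard convexity, and it borrows from [11] the idea of perturbing a feasible function into a strictly positive one.

### 1.2 Notations, definitions and basic notions

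**Chebyshev systems.** Functions $g_0,\dots,g_J$ of class $C^J$ form an *extended complete Chebyshev system* (ECT-system) on $[a,b]$ if none of the Wronskians

$$
W(g_0,\dots,g_k)=\det\big(g_j^{(i)}\big)_{0\le i,j\le k},\qquad 0\le k\le J,
$$

vanishes at any point of $[a,b]$. Up to the signs of the $g_j$, this is equivalent to the usual definition [5, Chap. XI, Theorem 1.1]. We use the following classical property, whose proof is recalled in the Appendix.

**(Z)** *A nontrivial linear combination of $g_0,\dots,g_k$ has at most $k$ zeros in $[a,b]$, counting multiplicities.*

**Bernstein bases.** Let $U_k=\operatorname{span}(g_0,\dots,g_k)$, and let $p,q\ge0$ with $p+q=k$. Since $\dim U_k=k+1$, some nonzero $B_{p,q}\in U_k$ vanishes at least $p$ times at $a$ and $q$ times at $b$. By (Z) these orders are exact and there is no other zero, so we may take $B_{p,q}>0$ on $(a,b)$.

This function is unique up to a positive factor, because two independent choices could be combined to produce one more zero. The $k+1$ functions $B_{p,q}$ with $p+q=k$ have distinct orders at $a$. They thus form a basis of $U_k$, its *Bernstein basis* on $[a,b]$. Up to positive factors, this basis depends only on the space $U_k$ and on the interval.

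**Osculating simplex.** In one variable we write $\mathbf f=(1,f_1,\dots,f_J)$, keeping the constant coordinate. The *osculating $j$-space* at $x$ is

$$
\mathbf f(x)+\operatorname{span}\big(\mathbf f'(x),\dots,\mathbf f^{(j)}(x)\big).
$$

For $a<b$ and $0\le j\le J$, the vertex $T_j(a,b)$ is the intersection of the osculating $j$-space at $a$ with the osculating $(J-j)$-space at $b$. The convex hull of these vertices is the *osculating simplex* of $[a,b]$. Proposition 1 shows that it is well defined under the hypothesis of [11]:

**Assumption A.** *The functions $1,f_1,\dots,f_J$ form an ECT-system on $[0,1]$.*

## 2 Univariate case

### 2.1 Osculating simplexes

**Lemma 1.** *If $g_0,\dots,g_J$ is an ECT-system on $[a,b]$, then all the coordinates of $g_0$ in the Bernstein basis of $\operatorname{span}(g_0,\dots,g_J)$ on $[a,b]$ are positive.*

The choice $g_0=1$ gives the inclusion.

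**Proposition 1.** *Under Assumption A, let $0\le a<b\le1$. The vertices $T_j(a,b)$ are well defined and linearly independent. The Bernstein basis $B_j=B_{j,J-j}$ on $[a,b]$ can be scaled by positive factors so that*

$$
\sum_{j=0}^JB_j(x)=1,\qquad \mathbf f(x)=\sum_{j=0}^JB_j(x)\,T_j(a,b). \tag{3}
$$

*In particular, the arc $\mathbf f([a,b])$ lies in its osculating simplex.*

By (3), the numbers $\langle\alpha,T_j(a,b)\rangle$ are the Bernstein coordinates of $F_\alpha$. The choice $g_0=F_\alpha$ then gives the shrinking.

**Proposition 2.** *Under Assumption A, if $a<b$ both tend to $x$ in $[0,1]$, then $T_j(a,b)\to\mathbf f(x)$ for every $j$.*

### 2.2 Convergence to the optimal solution, univariate case

**Theorem 1.** *Under Assumption A, consider partitions of $[0,1]$ whose mesh tends to zero. Let $\tilde\alpha_K$ be any solution of (2) for the $K$-th partition. If (1) has a unique solution $\tilde\alpha$, then $\tilde\alpha_K\to\tilde\alpha$.*

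This includes the dyadic partitions used in the proof in [11], and the partitions need not be nested. Uniqueness is implicit in [11], where the limit is *the* optimal solution. It holds, for instance, when the vectors $\mathbf f(X_i)$ span the coefficient space, since Cost is then strictly convex and coercive.

## 3 Multivariate case

### 3.1 Circumscribing simplexes

Let now

$$
\mathbf f(x)=\mathbf f_1(x_1)\otimes\dots\otimes\mathbf f_V(x_V),\qquad \mathbf f_v=(1,f_{v,1},\dots,f_{v,J_v}),
$$

where each $\mathbf f_v$ satisfies Assumption A. The vertices attached to a box $Q=\prod_v[a_v,b_v]\subset[0,1]^V$, with $a_v<b_v$, are the points

$$
T_{1,j_1}(a_1,b_1)\otimes\dots\otimes T_{V,j_V}(a_V,b_V),\qquad 0\le j_v\le J_v.
$$

Taking the tensor product of the identities (3), and of the limits in Proposition 2, gives:

**(a)** For $x\in Q$, the point $\mathbf f(x)$ is a convex combination of the vertices of $Q$, with weights $\prod_vB_{v,j_v}(x_v)$.

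**(b)** If a sequence of boxes shrinks to a point $x$, their vertices tend to $\mathbf f(x)$.

**Dropping terms.** Any terms other than the constant may be removed from the model. In that case, $\alpha$ ranges in (1), in (2) and in all that follows over the subspace where the corresponding coefficients are zero.

### 3.2 Convergence to the optimal solution, multivariate case

**Theorem 2.** *Suppose that each $\mathbf f_v$ satisfies Assumption A. At step $K$, cover $[0,1]^V$ by finitely many boxes, whose largest diameter tends to zero as $K\to\infty$. Then (2) has solutions, and for any choice of solutions $\tilde\alpha_K$:*

1. *$F_{\tilde\alpha_K}\ge0$ on $[0,1]^V$;*
2. *$\mathrm{Cost}(\tilde\alpha_K)$ tends to the infimum in (1);*
3. *if (1) has a unique solution $\tilde\alpha$, then $\tilde\alpha_K\to\tilde\alpha$.*

The algorithms of [11] refine only where a constraint is active, so their mesh need not tend to zero. Our proof also covers the following form of this strategy, with cuts at midpoints and no stopping test. Call a box *active* at step $K$ if $\langle\tilde\alpha_K,T\rangle=0$ for one of its vertices $T$.

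**Corollary 1.** *Suppose that each $\mathbf f_v$ satisfies Assumption A. Start from any product of finite partitions of $[0,1]$. At each step, solve (2) and bisect every interval that is a side of an active box. Then the conclusions of Theorem 2 hold.*

## 4 Other types of constraints

**Corollary 2.** *Replace the constraint in (1) by finitely many constraints $G_{m,\alpha}\ge0$ on $[0,1]^V$. Suppose that each map $\alpha\mapsto G_{m,\alpha}$ is affine, with values in the span of a tensor product of systems satisfying Assumption A. In (2), impose each constraint at the vertices of its own system, on boxes as in Theorem 2. If some $\alpha^\circ$ makes every $G_{m,\alpha^\circ}$ strictly positive on $[0,1]^V$, then (2) has solutions for all large $K$. They satisfy all the constraints, and conclusions 2 and 3 of Theorem 2 hold.*

**Polynomials.** Derivatives of polynomials are polynomials. The corollary therefore applies to any strictly feasible finite family of bounds on a polynomial and its partial derivatives.

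**Monotonicity.** Under Assumption A with $J_v\ge1$, the function $f'_{v,1}$ does not vanish. The quotients $f'_{v,j}/f'_{v,1}$, $1\le j\le J_v$, again satisfy Assumption A, by identity (4) below. Monotonicity in $x_v$ is thus a constraint of the required form, namely $\pm\,\partial_vF_\alpha/|f'_{v,1}|\ge0$.

Several such constraints may be imposed together, one for each chosen variable. If the corresponding terms $f_{v,1}(x_v)$ are kept in the model, their sum with suitable signs is strictly feasible.

## 5 Perspectives and conclusions

The inclusion of the curve in its osculating simplexes and the shrinking of these simplexes are two instances of one sign property. They yield the convergence theorem in any number of variables. The argument is qualitative: it gives no rate, and it does not justify stopping the algorithm when one step brings no improvement.

## Appendix: proofs

**Proof of (Z).** We use induction on $k$. The case $k=0$ holds because $g_0$ does not vanish. By Leibniz's rule,

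$$
W(wg_0,\dots,wg_i)=w^{i+1}\,W(g_0,\dots,g_i). \tag{4}
$$

Taking $w=1/g_0$ shows that the functions $h_i=(g_i/g_0)'$, $1\le i\le k$, form an ECT-system. If $\sum_{i=0}^kc_ig_i$ has $k+1$ zeros, then $\sum_{i=1}^kc_ih_i$ has $k$ zeros by Rolle's theorem. By induction $c_1=\dots=c_k=0$, and then $c_0=0$. ∎

**Proof of Lemma 1.** Let $p+q=k<J$. Expand $B_{p,q}\in U_k\subset U_{k+1}$ in the basis $(B_{r,s})_{r+s=k+1}$. The order of this expansion at $a$ is the least $r$ that occurs in it, and its order at $b$ is the least $s$. These orders are $p$ and $q$, so

$$
B_{p,q}=\lambda\,B_{p,q+1}+\mu\,B_{p+1,q},\qquad\lambda,\mu\ne0.
$$

The three functions are positive on $(a,b)$. The first term on the right dominates near $a$, so $\lambda>0$. The second dominates near $b$, so $\mu>0$.

Start from $B_{0,0}=g_0$, which is taken positive, and apply this identity $J$ times. This writes $g_0$ as a combination of all the $B_{j,J-j}$ with positive coefficients. ∎

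*Sign convention.* Our definition leaves the signs of the $g_j$ free. In Lemma 1, $g_0$ is understood to be positive, as in the usual definition. It is positive in both applications below.

**Proof of Proposition 1.** By Lemma 1 with $g_0=1$, we can scale the $B_j$ by positive factors so that $\sum_jB_j=1$. Expand $\mathbf f=\sum_jB_jP_j$. The vectors $P_j\in\mathbb R^{J+1}$ have first coordinate 1. They are independent, being the columns of a change of basis matrix.

Since $B_i$ vanishes $i$ times at $a$ and $J-i$ times at $b$,

$$
\begin{aligned}
\operatorname{span}\big(\mathbf f(a),\dots,\mathbf f^{(j)}(a)\big)&\subset\operatorname{span}(P_0,\dots,P_j),\\
\operatorname{span}\big(\mathbf f(b),\dots,\mathbf f^{(J-j)}(b)\big)&\subset\operatorname{span}(P_j,\dots,P_J).
\end{aligned}
$$

Both inclusions are equalities, because the Wronskian of $\mathbf f$ does not vanish. The two spaces therefore meet in the line $\mathbb RP_j$. Their points with first coordinate 1 form the two osculating spaces that define $T_j(a,b)$. Hence $T_j(a,b)=P_j$. ∎

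**Proof of Proposition 2.** We first show that

$$
F_\alpha(x)>0\ \Longrightarrow\ \langle\alpha,T_j(a,b)\rangle>0\ \text{ for all $j$ and all $a<b$ close enough to $x$.} \tag{5}
$$

Let $U=\operatorname{span}(1,f_1,\dots,f_J)$ and $g_0=F_\alpha$. Since the Wronskian of $\mathbf f$ at $x$ is nonzero, there are $g_1,\dots,g_J\in U$ with $g_k^{(i)}(x)=\delta_{ik}$ for $0\le i\le J$. At $x$, each $W(g_0,\dots,g_k)$ is a triangular determinant equal to $F_\alpha(x)>0$.

By continuity, $g_0,\dots,g_J$ is an ECT-system on a neighborhood of $x$ in $[0,1]$, and it spans $U$. For $[a,b]$ in this neighborhood, Lemma 1 says that $F_\alpha$ has positive coordinates in the Bernstein basis of $U$. By (3), these coordinates are the numbers $\langle\alpha,T_j(a,b)\rangle$. This proves (5).

Now let $\varepsilon>0$, and apply (5) to the two functions $\varepsilon\pm(f_i-f_i(x))\in U$. For $a,b$ close to $x$, the coordinate of index $i$ of $T_j(a,b)$ is then within $\varepsilon$ of $f_i(x)$. ∎

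**Proof of Theorems 1 and 2.** Theorem 1 is contained in the case $V=1$ of Theorem 2. Let $A$ and $A_K$ be the feasible sets of (1) and (2). They are closed, convex and contain $0$. The image of $A_K$ under $\alpha\mapsto(F_\alpha(X_i))_i$ is a polyhedron, so it has a point nearest to $(Y_i)_i$. Hence (2) has a solution.

*Item 1.* Property (a) gives $A_K\subset A$.

*Item 2.* Let $\alpha\in A$ and $\varepsilon>0$, and define $\beta$ by $F_\beta=F_\alpha+\varepsilon$. We claim that $\beta\in A_K$ for all large $K$.

Otherwise, for infinitely many $K$, some box has a vertex $T_K$ with $\langle\beta,T_K\rangle<0$. By compactness, a subsequence of these boxes shrinks to a point $x$. Property (b) then gives $F_\beta(x)\le0$, whereas $F_\beta\ge\varepsilon$. This proves the claim.

For large $K$ we therefore have

$$
\inf_A\mathrm{Cost}\ \le\ \mathrm{Cost}(\tilde\alpha_K)\ \le\ \mathrm{Cost}(\beta). \tag{6}
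$$

By the choice of $\alpha$ and $\varepsilon$, the right side can be made arbitrarily close to the left side.

*Item 3.* Suppose that $\|\tilde\alpha_K-\tilde\alpha\|\ge r>0$ along a subsequence. Let $\gamma_K\in A$ be the point of the segment $[\tilde\alpha,\tilde\alpha_K]$ at distance $r$ from $\tilde\alpha$. By convexity, $\mathrm{Cost}(\gamma_K)\le\mathrm{Cost}(\tilde\alpha_K)$. By item 2, any cluster point of the bounded sequence $(\gamma_K)$ solves (1). It lies at distance $r$ from $\tilde\alpha$, which contradicts uniqueness. ∎

**Proof of Corollary 1.** For any $\delta>0$, repeated bisection of the initial partitions can produce only finitely many intervals of length at least $\delta$. Each of them is bisected at most once. Hence the largest diameter of an active box, taken as $0$ if there is none, tends to zero.

The constraints of the other boxes hold strictly at $\tilde\alpha_K$. So $\tilde\alpha_K$ minimizes Cost under the constraints of the active boxes alone, locally and hence, by convexity, globally. The argument of item 2 shows that $\beta$ satisfies these constraints for large $K$. Thus (6) holds, and the rest of the proof is unchanged. ∎

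**Proof of Corollary 2.** The set $A$ is still closed and convex, and $A_K$ is a polyhedron contained in $A$ by (a). For $\alpha\in A$ and $0<\varepsilon\le1$, take $\beta=(1-\varepsilon)\alpha+\varepsilon\alpha^\circ$. Every $G_{m,\beta}$ is strictly positive. The argument of item 2, applied to each of the finitely many constraints, gives $\beta\in A_K$ for large $K$. In particular $A_K$ is then nonempty, so (2) has a solution and (6) holds. The rest of the proof is unchanged. ∎

## References

[1] J. M. Aldaz, O. Kounchev and H. Render. Bernstein operators for extended Chebyshev systems. arXiv:0805.1612, 2008.

[2] C. V. Beccari, G. Casciola and M.-L. Mazure. Piecewise extended Chebyshev spaces: a numerical test for design. arXiv:1606.07591, 2016.

[3] D. Bister and H. Prautzsch. A new approach to Tchebycheffian B-splines. In *Curves and Surfaces with Applications in CAGD*, pages 35–42. Vanderbilt University Press, 1997.

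[4] J. M. Carnicer, E. Mainar and J. M. Peña. Critical length for design purposes and extended Chebyshev spaces. *Constructive Approximation*, 20:55–71, 2004.

[5] S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[6] M.-L. Mazure. Chebyshev spaces and Bernstein bases. *Constructive Approximation*, 22:347–363, 2005.

[7] M.-L. Mazure. Finding all systems of weight functions associated with a given extended Chebyshev space. *Journal of Approximation Theory*, 163:363–376, 2011.

[8] M.-L. Mazure and P.-J. Laurent. Nested sequences of Chebyshev spaces and shape parameters. *RAIRO Modélisation mathématique et analyse numérique*, 32(6):773–788, 1998.

[9] H. Pottmann. The geometry of Tchebycheffian splines. *Computer Aided Geometric Design*, 10:181–210, 1993.

[10] H. Prautzsch and L. Kobbelt. Convergence of subdivision and degree elevation. *Advances in Computational Mathematics*, 2:143–154, 1994.

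[11] F. Wahl and T. Espinasse. Multivariate parametric regression under shape constraints. Preprint hal-01262601v2, 2017.
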